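\documentclass[pdflatex,sn-mathphys-num]{sn-jnl}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{braket}
\usepackage{bm}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[Ancilla Cost of Lindblad Dynamics]{The Ancilla Cost of Purifying Lindblad Dynamics Is the Cooling Rate of the Dissipator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{Variational solvers for Lindblad equations often represent the density matrix by a unitary circuit on the system and a register of ancillas. As many ancillas as system qubits suffice if the circuit may be exponentially large. General-purpose circuits of polynomial size, run without resets, consume ancillas throughout the evolution. We determine the optimal rate of consumption for every local dissipator: it is the largest rate at which the dissipator can lower the von Neumann entropy. Let $Q$ be this rate, summed over the dissipative terms and integrated over time. For every Hamiltonian and every fixed $\eta>0$, the solution on $K_S$ qubits is purified by a polynomial-size circuit with $K_S+(1+\eta)Q$ ancillas, plus a logarithmic term. Conversely, for every nonunital dissipator there are black-box Hamiltonians for which any circuit of subexponential size needs $(1-\eta)Q$ ancillas, however its angles are chosen. In particular, all unital dynamics, including nonfactorizable dynamics, are purified efficiently with an almost minimal register, while amplitude damping costs about $0.402$ ancillas per qubit per lifetime in the worst case. The construction replaces the environment by random matrices on one reusable register and restores unitarity by solving a linear system.}

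\maketitle

\section{Introduction}\label{sec1}

The Markovian evolution of an open quantum system is generated by a Lindbladian \cite{Gori1976,Lind1976}. This evolution is not unitary, so a quantum circuit can reproduce it only on a larger register, part of which is traced out. If qubits cannot be reset, that part has to play the role of the environment during the whole evolution.

Variational methods based on purification work in this regime. Florencio, Guerrero and Romera \cite{Flor2026} write the solution as the marginal of a parameterized circuit on $K_S$ system qubits and $K_A$ ancillas, with angles produced by a classical neural network. From a covering-number bound they derive the advice that the classical network should be enlarged first, and the quantum register only if this fails. Their advice raises a basic question: when does the register have to grow? Dimension counting does not answer it. Every state has a purification with $K_A=K_S$, but that purification may need exponentially many gates.

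Simulation algorithms control the number of gates instead \cite{Klie2011,Clev2017,Triv2026,Shen2026}, and they draw fresh qubits as time advances. Without refreshing, the near-optimal lattice algorithm of Trivedi, Yu and Malz uses $O(T\operatorname{polylog}(K_ST/\varepsilon))$ ancillas per site for time $T$ and error $\varepsilon$. These authors ask for the minimum ancilla resources of efficient simulation \cite{Triv2026}.

Complexity theory has treated two extreme kinds of noise. Girish and Raz remove $M$ dephasing gates from a computation on $k$ qubits using $O(k\log M)$ qubits and polynomial time \cite{Giri2022}. Their method relies on dephasing being a mixture of unitaries. Zhandry shows that resets cannot be removed by a black-box procedure unless the space grows linearly with $M$ or the time grows exponentially with $k$ \cite{Zhan2024}. For other channels, even unital ones, the known general procedures that use space $O(k)$ take time exponential in $k$ \cite{Feff2021,Giri2021}.

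Quantum thermodynamics has studied related costs without restricting the number of gates. The work needed for many parallel uses of a channel is its thermodynamic capacity, which for a trivial Hamiltonian is its largest entropy decrease \cite{Fais2019,Nava2015}. Douglas has determined the size of a closed bath that serves sequential uses of a channel to an arbitrary adaptive user \cite{Doug2026}. In that model the number of bath qubits grows linearly even for dephasing.

In this work we determine the worst-case ancilla rate of polynomial-size circuits for every local dissipator. It equals the infinitesimal thermodynamic capacity, which we call the cooling rate. One ancilla is needed for each bit of entropy that the environment is able to remove, and asymptotically nothing more. This is a form of Landauer's principle in which the resource is circuit width.

The main contribution is the upper bound, Theorem~1. It uses two known devices: random compression of an environment \cite{Abey2009,Lanc2024,Koto2026}, and the encoding of a matrix product in a linear system \cite{Harr2009,Feff2021}. We show that compressing after every step produces a linear system that is well conditioned on the relevant vector, provided the register grows at the cooling rate. The lower bound, Theorem~2, combines Zhandry's construction with algorithmic cooling to match the constant.

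\section{Purification Ansatz and Cooling Rate}\label{sec2}

Fix a finite set $\mathfrak D$ of Lindblad generators on $q$ qubits. We consider equations on a system $S$ of $K_S$ qubits of the form
\begin{align}\label{eq:lind}
\dot\rho=-\ii[H(t),\rho]+\sum_a\gamma_a(t)\,\D_a(\rho),\qquad 0\le t\le T,
\end{align}
where each $\D_a$ is a member of $\mathfrak D$ acting on some $q$ qubits. The functions $H$ and $\gamma_a\ge0$ are piecewise constant, and no geometry is assumed. The \emph{size} $\Lambda$ of the equation is the maximum of $2$, $K_S$, the number of pieces, the number of indices $a$, and $\int_0^T(\|H\|+\sum_a\gamma_a)\,dt$. Logarithms and entropies are in base two. Implicit constants and degrees of polynomials may depend on $\mathfrak D$ and on a fixed parameter $\eta$.

As in \cite{Flor2026}, the ansatz is
\begin{align}\label{eq:ansatz}
\rho(\bm\theta)=\Tr_A\big[U(\bm\theta)\ket0\bra0U(\bm\theta)^\dagger\big],
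\end{align}
where $A$ has $K_A$ qubits and includes all workspace. The circuit $U$ contains no measurements or resets. It consists of one-qubit rotations, CNOT gates and \emph{Hamiltonian gates} $e^{-\ii\theta H(t)}$ on $S$, with $|\theta|\,\|H(t)\|\le\pi$, possibly controlled by one ancilla. If $H(t)$ is a sum of polynomially many Pauli strings, a product formula replaces each Hamiltonian gate by polynomially many ordinary gates without extra qubits.

The \emph{cooling rate} of a dissipator and the \emph{cooling budget} of \eqref{eq:lind} are
\begin{align}\label{eq:budget}
c(\D)=\sup_{\sigma}\Tr[\D(\sigma)\log\sigma],\qquad Q=\sum_ac(\D_a)\int_0^T\gamma_a(t)\,dt,
\end{align}
where $\sigma$ runs over the full-rank states of $q$ qubits. The function $f(\sigma)=\Tr[\D(\sigma)\log\sigma]$ is the derivative of $-S(e^{h\D}\sigma)$ at $h=0$. Note that $Q$ does not involve the Hamiltonian.

Monotonicity of relative entropy gives $S(\sigma)-S(\Phi\sigma)\le\log\|\Phi(I)\|$ for every channel $\Phi$. Also $f$ vanishes at the maximally mixed state. Hence $0\le c(\D)\le\|\D(I)\|/\ln2$. The gradient of $f$ is
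\begin{align}\label{eq:grad}
G(\sigma)=\D^\dagger(\log\sigma)+\frac{d}{dh}\log(e^{h\D}\sigma)\Big|_{h=0},\qquad \Tr[\sigma G(\sigma)]=f(\sigma).
\end{align}
At the maximally mixed state it equals the traceless matrix $\D(I)/\ln2$. Therefore $c(\D)=0$ exactly when $\D$ is \emph{unital}, meaning $\D(I)=0$.

\subsection{Tilted Kraus operators}\label{subsec21}

A completely positive map $\Phi$ with Kraus operators $E_x$ has the Stinespring operator $V=\sum_x\ket x\otimes E_x$. We use its operator norm and its row norm,
\begin{align}
\|V\|=\Big\|\sum_xE_x^\dagger E_x\Big\|^{1/2}=\|\Phi^\dagger(I)\|^{1/2},\qquad
\|V\|_{\rm r}=\Big\|\sum_xE_xE_x^\dagger\Big\|^{1/2}=\|\Phi(I)\|^{1/2}.
\end{align}
Both are submultiplicative when maps are composed and their Kraus labels are concatenated. The cooling rate enters the upper bound through the following estimate.

\medskip\noindent\textbf{Proposition 1.}
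\emph{For every $\eta>0$ there are constants $z,h_0\in(0,1)$ and $C$, and a full-rank state $\sigma$ for each $\D\in\mathfrak D$, with the following property. For $0\le h\le h_0$ let $E_x$ be Kraus operators of $\Phi=e^{h\D}$, and put $\tau=\Phi(\sigma)$, $w=h\,c(\D)$ and}
\begin{align}
V(\zeta)=\sum_x\ket x\otimes\tau^{\zeta/2}E_x\sigma^{-\zeta/2},\qquad\zeta\in\mathbb C.
\end{align}
\emph{If $\operatorname{Re}\zeta=z$, then $\|V(\zeta)\|^2\le2^{(1+\eta)zw}$. If $\operatorname{Re}\zeta=-1$, then $\|V(\zeta)\|^2\le2^{Cw}$ and $\|V(\zeta)\|_{\rm r}=1$.}

\begin{proof}[Proof of Proposition 1]
If $\D$ is unital, take $\sigma$ maximally mixed. Then $V(\zeta)$ is constant and both norms equal one.

Otherwise $c=c(\D)>0$. Let $\sigma$ maximize $f+\mu\ln\det$ over full-rank states, where $\mu=2^{-q-1}\eta c$. The maximum exists because $f$ is bounded above. The Lagrange condition is $G(\sigma)+\mu\sigma^{-1}=\lambda I$. Taking the trace against $\sigma$ gives $\lambda=f(\sigma)+2^q\mu$, so that
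\begin{align}\label{eq:kkt}
G(\sigma)\le(1+\eta/2)\,c\,I.
\end{align}
For $\operatorname{Re}\zeta=y$, the matrix $V(\zeta)^\dagger V(\zeta)$ is unitarily equivalent to $F(h,y)=\sigma^{-y/2}\Phi^\dagger(\tau^y)\sigma^{-y/2}$. This function is smooth for small $h$, and $F(0,y)=F(h,0)=I$. Its mixed derivative at the origin is $G(\sigma)\ln2$ by \eqref{eq:grad}. Thus
\begin{align}
F(h,z)=I+hz\,[\,G(\sigma)\ln2+O(h+z)\,],
\end{align}
and \eqref{eq:kkt} gives the first bound for all small $h$ and $z$. The second follows from $F(h,-1)=I+O(h)$. Finally, for $\operatorname{Re}\zeta=-1$ the squared row norm is $\|\tau^{\zeta/2}\Phi(\sigma)\tau^{\bar\zeta/2}\|=1$.
\end{proof}

\section{Expressivity and Number of Ancillas}\label{sec3}

We say that a circuit \emph{encodes} an operator $X$ with normalization $a$ if $X/a$ is the block obtained by fixing the values of some input qubits and some output qubits. Products and linear combinations of encoded operators are encoded in the standard way \cite{Gily2019}. We recall three known properties.

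\medskip\noindent\textbf{Property 1.\footnote{Singular value transformation with the polynomial approximations of $1/x$ and of the sign function; see \cite{Gily2019}.}}
\emph{Let $X=\sum_ks_k\ket{u_k}\bra{v_k}$ be a singular value decomposition of an operator encoded with normalization $a\ge1$, and let $\delta,\xi\in(0,1/2]$. With $O(1)$ further qubits, and an overhead in gates polynomial in $a/\delta$, $\log(1/\xi)$ and the number of qubits, one can encode:}
\begin{itemize}
\item[(a)] \emph{with normalization $2/\delta$, an operator $\sum_kg(s_k)\ket{v_k}\bra{u_k}$, where $|g|\le2/\delta$ and $|g(s)-1/s|\le\xi$ for $s\ge\delta$;}
\item[(b)] \emph{with normalization $1$, an operator within $\xi$ of $\sum_k\ket{u_k}\bra{v_k}$, provided that all $s_k\ge\delta$.}
\end{itemize}

\noindent\textbf{Property 2.\footnote{This follows from the matrix Hoeffding inequality; see \cite{Trop2012}.}}
\emph{Consider a random Hermitian $d\times d$ matrix of norm at most $B$. If $L\ge CB^2\xi^{-2}\log(2d)$, with $C$ universal, then the average of $L$ independent copies is within $\xi$ of the mean with positive probability.}

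\medskip\noindent\textbf{Property 3.\footnote{This follows from concentration on products of unitary groups; see \cite{Meck2013}.}}
\emph{Consider a function of any number of independent uniform unit vectors in $\mathbb C^d$ that is $L$-Lipschitz for the Euclidean distance. It exceeds its mean by $x$ with probability at most $\exp(-\Omega(dx^2/L^2))$.}

\medskip
With these properties we prove two theorems.

\medskip\noindent\textbf{Theorem 1.}
\emph{Fix $\mathfrak D$ and $\eta>0$. Consider any equation \eqref{eq:lind} and $\varepsilon\in(0,1)$. Suppose that $K_I$ qubits of $S$ carry an arbitrary input and the others start in $\ket0$. There is a unitary circuit with $\poly(\Lambda/\varepsilon)$ gates and}
\begin{align}\label{eq:upper}
K_A\le K_S+3K_I+(1+\eta)\,Q+O\big(\log(\Lambda/\varepsilon)\big)
\end{align}
\emph{that implements the evolution up to time $T$ with error $\varepsilon$ in diamond norm. In particular, for $\rho(0)=\ket0\bra0$ we have $K_I=0$ and $\|\rho(\bm\theta)-\rho(T)\|_1\le\varepsilon$.}

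\medskip\noindent\textbf{Theorem 2.}
\emph{Fix a nonunital dissipator $\D$ and $\eta>0$. There are constants $\xi>0$ and $R_0$ such that, for infinitely many $K_S$ and every integer $R_0\le R\le2^{\xi K_S}$, the following holds. There is an equation \eqref{eq:lind} with $\mathfrak D=\{\D\}$, $\rho(0)=\ket0\bra0$, $\Lambda=O(RK_S)$ and $Q=\Theta(RK_S)$, for which every circuit with at most $2^{\xi K_S}$ gates and $\|\rho(\bm\theta)-\rho(T)\|_1\le1$ has}
\begin{align}\label{eq:lower}
K_A\ge(1-\eta)\,Q.
\end{align}
\emph{The layout and the angles of the circuit may depend arbitrarily on the equation.}

\medskip
Take $R$ to be a positive power of $K_S$, and $\varepsilon$ fixed. Then the circuits of Theorem~1 have far fewer than $2^{\xi K_S}$ gates, and $Q$ dominates the other terms of \eqref{eq:upper}. The two bounds therefore agree to leading order.

\subsection{Compression of the environment}\label{subsec31}

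Let $r$ and $D\ge2$ be powers of two, and let $U_{\rm Cl}$ be a uniformly random Clifford unitary on $\mathbb C^r\otimes\mathbb C^D$. Such unitaries form a $2$-design \cite{Dank2009} and need $O(\log^2(rD))$ gates and no ancillas. We absorb a Kraus label into a register of dimension $D$ by means of
\begin{align}\label{eq:Y}
Y=\sqrt r\,(\bra0\otimes I)\,U_{\rm Cl}:\ \mathbb C^r\otimes\mathbb C^D\to\mathbb C^D,\qquad\E[YXY^\dagger]=\Tr(X)\,\frac ID.
\end{align}

\noindent\textbf{Proposition 2.}
\emph{Let $Y'$ be an independent copy of $Y$. Every sesquilinear map $\varphi$ with values in a Hilbert space satisfies}
\begin{align}\label{eq:var}
\E\|\varphi(Y,Y)-\E\varphi(Y,Y)\|^2\le(1+4D^{-2})\,\E\|\varphi(Y,Y')\|^2.
\end{align}

\begin{proof}[Proof of Proposition 2]
We may take $U_{\rm Cl}$ Haar distributed and $\varphi(Y,Y')=\langle v,Y\otimes\bar Y'\rangle$ scalar. The entries of $Y$ are uncorrelated with variance $1/D$, so $\E|\varphi(Y,Y')|^2=\|v\|^2/D^2$. It remains to bound the covariance of $Y\otimes\bar Y\in\operatorname{End}(\mathbb C^D)\otimes\operatorname{End}(\mathbb C^{rD})$.

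Split each factor into scalar and traceless matrices. This gives four inequivalent irreducible representations of $U(D)\times U(rD)$, a group that preserves the law of $Y$. By Schur's lemma the covariance is block diagonal and scalar on each of them.

The two components that are scalar in the second factor are deterministic, since $YY^\dagger=rI$. The component that is scalar only in the first factor has squared norm $\|Y^\dagger Y-I\|_F^2/D=r(r-1)$ and dimension $r^2D^2-1$. Its covariance is therefore at most $D^{-2}$. The last component has squared norm at most $\|Y\|_F^4=r^2D^2$ and dimension $(D^2-1)(r^2D^2-1)$. Its covariance is at most $D^{-2}(1-D^{-2})^{-2}\le D^{-2}(1+4D^{-2})$.
\end{proof}

Applying $M$ operators \eqref{eq:Y} by postselection would succeed with probability about $r^{-M}$. The next proposition avoids this loss. It allows maps that do not preserve the trace.

\medskip\noindent\textbf{Proposition 3.}
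\emph{Let $\Psi_1,\dots,\Psi_M$ be completely positive maps on $k$ qubits, and write $\Psi_{j,i}=\Psi_j\circ\dots\circ\Psi_{i+1}$. Let $0=g_0\le\dots\le g_M$ be integers, and let $\kappa\ge\max\{4,k,M+1,1/\varepsilon\}$. Assume that:}
\begin{itemize}
\item[(i)] \emph{each $\Psi_j$ has a Stinespring operator $V_j$ with at most $\kappa$ Kraus operators, encoded with normalization at most $\kappa$ by at most $\kappa$ gates and $O(\log\kappa)$ further qubits;}
\item[(ii)] \emph{$\|\Psi_{j,i}^\dagger(I)\|\le\kappa$, $\|\Psi_{j,i}(I)\|\le\kappa\,2^{g_j-g_i}$ and $2^{g_j-g_{j-1}}\le\kappa$ for all $i<j$;}
\item[(iii)] \emph{on inputs in which all but $k_0$ given qubits are $\ket0$, the map $\Psi_{M,0}$ is within $\varepsilon$ of a channel $\mathcal N$ in diamond norm.}
\end{itemize}
\emph{Then a unitary circuit with $\poly(\kappa)$ gates and $k+3k_0+g_M+O(\log\kappa)$ ancillas implements $\mathcal N$ with error $O(\varepsilon)$.}

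\begin{proof}[Proof of Proposition 3]
We may assume that $\varepsilon$ is below a small absolute constant. Put $d=2^k$ and $d_0=2^{k_0}$. Let $D_0$ be the least power of two with $D_0\ge dd_0^3\kappa^{12}$, and let $D_j=2^{g_j}D_0$. Take bath spaces $B_j=\mathbb C^{D_j}$, each embedded in the next by appending qubits in $\ket0$. Choose independent operators $Y_j$ as in \eqref{eq:Y} with $D=D_j$, padding the list of Kraus operators with zeros to a length $r\le2\kappa$. Define
\begin{align}
W_j=Y_jV_j:\ \mathbb C^d\otimes B_{j-1}\to\mathbb C^d\otimes B_j,\qquad X_{j,i}=W_j\cdots W_{i+1},
\end{align}
with $X_{j,j}=I$. We write $W_j'$ for an independent copy of $W_j$. By \eqref{eq:Y},
\begin{align}\label{eq:mean}
\E[W_jZW_j^\dagger]=\Psi_j(\Tr_BZ)\otimes\frac I{D_j},\qquad
\E[W_j^\dagger ZW_j]=\Psi_j^\dagger\Big(\frac{\Tr_BZ}{D_j}\Big)\otimes I.
\end{align}
By (ii), $\Psi_{j,i}$ has diamond norm at most $\kappa$, and $\Psi_{j,i}^\dagger$ increases operator norms by at most a factor $\kappa$. Let $X$ be the restriction of $X_{M,0}$ to the inputs in (iii), with the bath in $\ket0$.

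\smallskip\emph{Step 1: $X$ has the correct marginal.} Start with the input maximally entangled with a reference of dimension $d_0$. Let $\hat\rho_j$ be the operator obtained by applying $X_{j,0}$ and tracing out the bath, and let $\rho_j$ be the one obtained by applying $\Psi_{j,0}$. Put $\beta^2=\max_j\E\|\hat\rho_j-\rho_j\|_1^2$.

Condition on the first $j-1$ steps. Let $v$ and $v'$ be the vectors produced by $W_j$ and $W_j'$. The quantity $\|\Tr_B\ket v\bra{v'}\|_F^2$ is the trace of the product of their bath marginals. Each marginal has mean $\Tr[\Psi_j(\hat\rho_{j-1})]\,I/D_j$. Proposition~2 and $\Tr\rho_{j-1}\le\kappa$ then give
\begin{align}
\E\|\hat\rho_j-\Psi_j(\hat\rho_{j-1})\|_F^2\le\frac2{D_j}\,\E\big[\big(\Tr\Psi_j(\hat\rho_{j-1})\big)^2\big]\le\frac{2\kappa^2(\kappa+\beta)^2}{D_0}.
\end{align}
The difference $\hat\rho_u-\rho_u$ is the sum over $j\le u$ of these increments, propagated by $\Psi_{u,j}$. Using $\|\cdot\|_1\le\sqrt{dd_0}\,\|\cdot\|_F$, we get
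\begin{align}
\beta\le\kappa^3(\kappa+\beta)\sqrt{2dd_0/D_0}\le\sqrt2\,\kappa^{-3}(\kappa+\beta)/d_0.
\end{align}
Hence $\beta\le2\kappa^{-2}/d_0\le\varepsilon/(2d_0)$. A diamond norm is at most $d_0$ times the trace norm of the normalized Choi operator. So, with probability at least $3/4$, the map $\Tr_B(X\cdot X^\dagger)$ is within $2\varepsilon$ of $\mathcal N$. We call such realizations \emph{good}.

\smallskip\emph{Step 2: a fourth-moment bound.} We claim that
\begin{align}\label{eq:fourth}
\E\big[(X_{u,j}^\dagger X_{u,j})^2\big]\le8\kappa^7\,I\qquad(0\le j\le u\le M).
\end{align}
This is a finite-dimensional fourth-moment counterpart of the Haagerup--Buchholz inequality \cite{Buch1999}, in which the loss is only linear in the word length.

Fix $u$, and put $Z_j=X_{u,j}^\dagger X_{u,j}$ and $z_j=\Tr_BZ_j/D_j$. For positive operators $P,R$ on $\mathbb C^d$ define
\begin{align}
a_j(R,P)=D_j^{-1}\,\E\|P^{1/2}Z_jR^{1/2}\|_F^2.
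\end{align}
Let $\alpha$ be the maximum of $a_j(R,I)$ over $j\le u$ and states $R$. Let $\nu=\max_j\E\|z_j\|^2\ge1$. Both are finite.

We have $Z_{j-1}=W_j^\dagger Z_jW_j$, with $W_j$ independent of $Z_j$. Apply Proposition~2, conditionally on $Z_j$, to $P^{1/2}W_j'^\dagger Z_jW_jR^{1/2}$, and evaluate both the mean and the decoupled term by \eqref{eq:mean}. This yields
\begin{align}\label{eq:rec}
a_{j-1}(R,P)\le\E\|P^{1/2}\Psi_j^\dagger(z_j)R^{1/2}\|_F^2+(1+4D_j^{-2})\,\frac{D_{j-1}}{D_j}\,a_j\big(\Psi_j(R),\Psi_j(P)\big).
\end{align}
The first term on the right is at most $\kappa^2\nu\|P\|\Tr R$. The same bound holds for the terminal value $a_u(R,P)=\Tr(RP)$.

Iterate \eqref{eq:rec} starting from $a_i(R,I)$, with $R$ a state. The factors $1+4D_j^{-2}$ multiply to at most $2$, so (ii) gives
\begin{align}\label{eq:alpha}
\alpha\le\max_{i,R}\,2\kappa^2\nu\sum_{j=i}^u\frac{D_i}{D_j}\,\|\Psi_{j,i}(I)\|\,\Tr\Psi_{j,i}(R)\le2\kappa^5\nu.
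\end{align}
This is the step in which the growth of the bath compensates the growth of $\Psi_{j,i}(I)$.

To bound $\nu$, put $\Delta_j=z_{j-1}-\Psi_j^\dagger(z_j)$ and apply Proposition~2 to $\Tr_B(W_j'^\dagger Z_jW_j)/D_{j-1}$. When the partial trace is expanded in a basis of $B_{j-1}$, the cross terms vanish by \eqref{eq:mean}. Since $\|\Psi_j(I)\|\le\kappa^2$,
\begin{align}
\E\|\Delta_j\|_F^2\le\frac{2\,a_j\big(\Psi_j(I),\Psi_j(I)\big)}{D_{j-1}D_j}\le\frac{2\kappa^4d\,\alpha}{D_0^2}\le4\kappa^{-15}\nu.
\end{align}
Now $z_i=\Psi_{u,i}^\dagger(I)+\sum_{j=i+1}^u\Psi_{j-1,i}^\dagger(\Delta_j)$. Therefore $\sqrt\nu\le\kappa+2\kappa^{-11/2}\sqrt\nu$, and $\nu\le4\kappa^2$. By \eqref{eq:alpha}, $\alpha\le8\kappa^7$.

The law of $Z_j$ is invariant under conjugation by Pauli strings on $B_j$. Hence $\E Z_j^2$ acts trivially on the bath, and its norm is at most $\alpha$. This proves \eqref{eq:fourth}.

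\smallskip\emph{Step 3: the linear system.} Extend each $W_j$ by zero to $\mathbb C^d\otimes B_M$, add a clock register, and set
\begin{align}
\mathsf A=I-\sum_{j=1}^M\ket j\bra{j-1}\otimes W_j.
\end{align}
By (i) and \eqref{eq:Y}, $\mathsf A$ is encoded with $\poly(\kappa)$ normalization and gates. All its terms share the same $O(\log\kappa)$ work qubits, which include the Kraus label.

For a unit input vector $\psi$, with the bath in $\ket0$, let $\mathsf b=\ket0\otimes\psi$. Then
\begin{align}
\mathsf A^{-1}\mathsf b=\sum_j\ket j\otimes X_{j,0}\psi,\qquad
\mathsf y:=(\mathsf A^\dagger)^{-1}\mathsf A^{-1}\mathsf b=\sum_j\ket j\otimes\sum_{u\ge j}X_{u,j}^\dagger X_{u,j}X_{j,0}\psi.
\end{align}
The vector $X_{j,0}\psi$ is independent of $X_{u,j}$ and has mean squared norm at most $\kappa$. Thus \eqref{eq:fourth} gives $\E\|\mathsf y\|^2\le8\kappa^{11}$.

Apply Property~1(a) to $\mathsf A$ with $\xi=\varepsilon$ and $\delta=\varepsilon\kappa^{-6}$, and call the resulting operator $\mathsf G$. For $s<\delta$ we have $|g(s)-1/s|\le3/s\le3\delta/s^2$. Expanding $\mathsf b$ in left singular vectors therefore gives
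\begin{align}
\|(\mathsf G-\mathsf A^{-1})\mathsf b\|\le\varepsilon+3\delta\|\mathsf y\|.
\end{align}
Note that no bound on the least singular value of $\mathsf A$ is needed. Let $\tilde X\psi$ be the component of $\mathsf G\mathsf b$ with clock value $M$. Then $\tilde X$ is encoded with normalization $2/\delta$, and
\begin{align}\label{eq:close}
\E\big[(\tilde X-X)^\dagger(\tilde X-X)\big]\le O(\varepsilon^2)\,I.
\end{align}

\smallskip\emph{Step 4: amplification.} Condition on a good realization. The bound \eqref{eq:close} persists, and $\|\tilde X-X\|\le2/\delta+2$. By Property~2 there are $L=\poly(\kappa)$ good realizations, with $L$ a power of two, such that
\begin{align}
\mathbf X=\frac1{\sqrt L}\sum_l\ket l\otimes X_l,\qquad\tilde{\mathbf X}=\frac1{\sqrt L}\sum_l\ket l\otimes\tilde X_l
\end{align}
satisfy $\|\tilde{\mathbf X}-\mathbf X\|=O(\varepsilon)$. The operator $\mathbf X$ dilates an average of maps within $2\varepsilon$ of $\mathcal N$, so $\|\mathbf X^\dagger\mathbf X-I\|\le2\varepsilon$. The singular values of $\tilde{\mathbf X}$ are thus $1\pm O(\varepsilon)$, and its polar isometry is within $O(\varepsilon)$ of $\mathbf X$.

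Controlling the $L$ encodings on a uniform superposition of $l$ encodes $\tilde{\mathbf X}$. Property~1(b), with $\xi=\varepsilon^2$, gives a unitary circuit that has a block within $\varepsilon^2$ of the polar isometry. The amplitude outside this block is $O(\varepsilon)$. The ancillas are the $\log D_M$ bath qubits and $O(\log\kappa)$ others.
\end{proof}

\subsection{Upper bound}\label{subsec32}

A direct application of Proposition~3 would give a rate governed by $\|\D(I)\|$. To reach $c(\D)$, we first remove from the evolution a small part that accounts for the excess row norm. The idea of discarding atypical entropy changes appears in \cite{Fais2019} for parallel uses of a channel. Here a contour integral performs this operation for sequential uses separated by arbitrary unitaries.

\begin{proof}[Proof of Theorem 1]
Divide $[0,T]$ into $O(\Lambda/x)$ intervals on which the generator is constant and $\int(\|H\|+\sum_a\gamma_a)\le x$. The first-order product formula has diamond-norm error $O(x^2)$ on each. Take $x$ to be a small multiple of $\varepsilon/\Lambda$. The evolution is then within $\varepsilon$ of a product of $M'=\poly(\Lambda/\varepsilon)$ steps.

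Each step is a Hamiltonian gate or a map $e^{h\D_a}$ with $h\le h_0$. We give the former weight zero and a constant $V(\zeta)$. We give the latter weight $h\,c(\D_a)\le1$ and the operator $V(\zeta)$ of Proposition~1. The weights add up to $Q$.

Let $\ell=C'\log(M'/\varepsilon)$, where $C'$ is a large constant, and assume $\eta\ell\ge3$. Group consecutive steps into at most $Q/\ell+1$ blocks, each of weight at most $\ell+1$. For a block of weight $w$, let $V(\zeta)$ now denote the composition of the tilted operators of its steps. It is entire, bounded on vertical strips, and obeys the bounds of Proposition~1 with this $w$. With $b=(1+\eta)w+\eta\ell$, Cauchy's theorem gives
\begin{align}\label{eq:cauchy}
V(0)=\frac1{2\pi\ii}\left(\int_{\operatorname{Re}\zeta=z}-\int_{\operatorname{Re}\zeta=-1}\right)V(\zeta)\,2^{-b\zeta/2}\,e^{\zeta^2}\,\frac{d\zeta}\zeta,
\end{align}
where both lines are oriented upwards. The first integral has operator norm $O(2^{-\eta z\ell/2})$, which is at most $\varepsilon/M'$ for large $C'$.

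On the line $\zeta=-1+\ii y$, the integrand and its derivative have norm at most $\poly(M'/\varepsilon)(1+|y|)e^{-y^2}$. The second term is therefore within $\varepsilon/M'$ of a Riemann sum with $\poly(M'/\varepsilon)$ equally spaced nodes,
\begin{align}
\hat V=\sum_p\lambda_pV(\zeta_p),\qquad\operatorname{Re}\zeta_p=-1,\qquad\sum_p|\lambda_p|\le\frac{e(\sqrt\pi+1)}{2\pi}\,2^{b/2}\le2^{b/2+1}.
\end{align}
Since $\|V(\zeta_p)\|_{\rm r}\le1$, we have
\begin{align}\label{eq:block}
\|\hat V-V(0)\|\le2\varepsilon/M',\qquad\|\hat V\|_{\rm r}^2\le2^{b+2}.
\end{align}
There are at most $M'$ blocks, and each $V(0)$ is an isometry. Replacing every $V(0)$ by $\hat V$ thus changes the evolution by $O(\varepsilon)$, and any product of consecutive operators $\hat V$ has norm $O(1)$.

We next split each $\hat V$ into elementary maps. Add one register of $O(\log(M'/\varepsilon))$ qubits for the index $p$, shared by all blocks. A block begins with the single Kraus operator $\sum_p\ket p\bra0$. It continues with its steps, tilted by $\zeta_p$ under the control of $p$. It ends with the single Kraus operator $\sum_p\lambda_p\ket0\bra p$. The composition is $\hat V\otimes\ket0\bra0$.

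Call the resulting maps $\Psi_1,\dots,\Psi_M$. Each is a Hamiltonian gate, or acts on logarithmically many qubits with polynomial norm. Hence hypothesis (i) of Proposition~3 holds with some $\kappa=\poly(\Lambda/\varepsilon)$. Hypothesis (iii) holds with $k_0=K_I$ and error $O(\varepsilon)$.

Let $g_j$ increase by $\lceil b\rceil+2$ at the first map of each block. Any stretch of consecutive maps consists of complete blocks and at most two incomplete ones. For an incomplete block both norms are at most $2^{O(\ell)}\poly(M'/\varepsilon)$ by Proposition~1, which is polynomial. For complete blocks we use \eqref{eq:block}. This proves (ii), after increasing $\kappa$. Finally,
\begin{align}
g_M\le(1+\eta)Q+2\eta\ell\,(Q/\ell+1)=(1+3\eta)Q+2\eta\ell.
\end{align}
Proposition~3 with $k=K_S+O(\log(\Lambda/\varepsilon))$ gives \eqref{eq:upper}, after rescaling $\eta$ and $\varepsilon$.
\end{proof}

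\subsection{Lower bound}\label{subsec33}

The chain of hidden states below, and its simulation by a reservoir of copies, are due to Zhandry \cite{Zhan2024}, who treats resets and also allows instance-dependent circuits. We replace the resets by a cooling routine in the manner of \cite{Schu1999,BenO2013,Nava2015}. We give the whole argument because the leading constant is needed.

\begin{proof}[Proof of Theorem 2]
We may assume $\eta<1/3$. Write $c=c(\D)>0$.

\smallskip\emph{Step 1: erasure at the cooling rate.} Fix a full-rank $\sigma$ and $h>0$ such that $\tau=e^{h\D}\sigma$ satisfies $S(\sigma)-S(\tau)\ge(1-\eta)hc$. For large $n$, take a cooling register of $qn$ qubits and put $m=\lfloor(1-2\eta)nhc\rfloor$.

Consider a type class nearest to the spectrum of $\sigma$. It contains a subspace of dimension $2^v$, with $v=nS(\sigma)-O(\log n)$, whose normalized projector is at most $\poly(n)\,\sigma^{\otimes n}$. Let a unitary $U_{\rm in}$ map the states of the first $v$ qubits, the others being $\ket0$, onto this subspace.

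For large $n$ we have $v-m\ge n(S(\tau)+\eta hc/2)$. Hence $\tau^{\otimes n}$ has weight $1-e^{-\Omega(n)}$ on a subspace of dimension $2^{v-m}$. Let a unitary $U_{\rm out}$ map that subspace onto the states of qubits $m+1,\dots,v$, the others being $\ket0$.

Apply in order a uniformly random Pauli string on the first $v$ qubits, $U_{\rm in}$, $(e^{h\D})^{\otimes n}$ and $U_{\rm out}$. Whatever the state of the first $v$ qubits, this routine on average resets the first $m$ qubits and restores the last $qn-v$, except with probability $e^{-\Omega(n)}$.

\smallskip\emph{Step 2: the equation.} The system consists of a flag qubit, a register $\mathsf P$ of $m$ qubits, and the cooling register. Thus $K_S=1+m+qn=\Theta(m)$. Put $d=2^m$ and $\psi_0=\ket0$. Take unit vectors $\psi_1,\phi_1,\dots,\psi_R,\phi_R\in\mathbb C^d$, which we call \emph{hidden}, and define
\begin{align}
H_j=J_j+J_j^\dagger,\qquad J_j=\ket1\bra0\otimes\ket{\psi_j}\bra{\psi_{j-1}}\otimes\ket{\phi_j}\bra0.
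\end{align}
The last factor acts on the first $m$ qubits of the cooling register.

Round $j$ evolves under $H_j$ for time $\pi/2$, flips the flag, and erases $\phi_j$ by Step~1. Pauli strings are applied by using them as Hamiltonians, and $U_{\rm in},U_{\rm out}$ are generated in unit time by fixed Hamiltonians of norm at most $\pi$. The $R$ rounds form an equation \eqref{eq:lind} with $Q=Rnhc$ and $\Lambda=O(RK_S)$.

On average over the Pauli strings, each round contributes an error $e^{-\Omega(n)}$ in trace norm. If $\xi$ is small, then for any hidden vectors some choice of the strings gives
\begin{align}\label{eq:true}
\bra{\psi_R}\rho_{\mathsf P}(T)\ket{\psi_R}\ge0.9.
\end{align}

\smallskip\emph{Step 3: one circuit and random hidden vectors.} Put $N=\lfloor2^{\xi K_S}\rfloor$ and $k_*=\lceil CN^2\rceil$, with $C$ a large absolute constant, and let
\begin{align}\label{eq:K}
K=\lfloor R\,(m-\log(4k_*))\rfloor-7.
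\end{align}
Fix a circuit with at most $N$ gates on $K$ qubits. We allow its Hamiltonian gates to use any $H_j$, any Pauli string on $S$, and the generators of $U_{\rm in},U_{\rm out}$. Only the $H_j$ depend on the hidden vectors. Let $p$ be the probability of finding $\psi_R$ in $\mathsf P$ at the output. We claim that $\E p\le0.1$ for independent uniform hidden vectors.

For each hidden vector $\chi$, add a reservoir $\bigoplus_k\operatorname{Sym}^k(\mathbb C^d)$ in the state $\chi^{\otimes k_*}$. We define two evolutions by substituting an operator for each hidden ket $\ket\chi$ in $H_j$, and its adjoint for the corresponding bra. Both operators vanish for $k=0$.
\begin{itemize}
\item The \emph{ideal} evolution acts on the span of the vectors $\chi^{\otimes k}$ and uses $\chi^{\otimes k}\mapsto\ket\chi\otimes\chi^{\otimes(k-1)}$.
\item The \emph{universal} evolution uses the inclusion $\operatorname{Sym}^k\subset\mathbb C^d\otimes\operatorname{Sym}^{k-1}$. It is a unitary that does not depend on the hidden vectors.
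\end{itemize}
On the ideal space the two substitutes for a ket agree. The substitutes for a bra differ by the symmetrization of $\chi^\perp\otimes\chi^{\otimes k}$, with $\chi^\perp$ orthogonal to $\chi$, which has norm $\|\chi^\perp\|/\sqrt{k+1}$.

In the original and in the ideal evolution, $J_j$ is a partial isometry with $J_j^2=0$. Hence $e^{-\ii\theta H_j}=I-\ii H_j\sin\theta+H_j^2(\cos\theta-1)$, and an ideal gate changes each occupation number by at most one. All ideal occupations stay above $k_*/2$. By Duhamel's formula, the ideal and universal final vectors differ by $O(N/\sqrt{k_*})\le0.01$.

Expand the output of the original circuit as $\sum_{\mathbf e\in\mathbb Z^R}u_{\mathbf e}$, where $e_j$ is the number of factors $J_j$ minus the number of factors $J_j^\dagger$. In the ideal final vector, $u_{\mathbf e}$ is accompanied by $k_*-e_j$ copies of $\phi_j$ and $k_*-e_j+e_{j+1}$ copies of $\psi_j$, with $e_{R+1}=0$. Averaging over the phases of the $\phi_j$ removes the cross terms between different $\mathbf e$. So $\E p$ equals the mean probability of finding $\psi_R$ in $\mathsf P$ in the ideal evolution.

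In the ideal evolution that outcome implies one of three events, which are given by commuting projectors:
\begin{itemize}
\item[(a)] for some $j$, the reservoir of $\psi_j$ is in a state $\psi_j^{\otimes k}$ with $k>k_*$;
\item[(b)] $\mathsf P$ and the reservoir of $\psi_R$ are together in the state $\psi_R^{\otimes(k_*+1)}$;
\item[(c)] every $\psi$-reservoir has at most $k_*$ particles, and every $\phi$-reservoir has at most $k_*-1$.
\end{itemize}
Indeed, if (a) fails then $e_1\ge\dots\ge e_R\ge0$. The case $e_R=0$ gives (b), and the case $e_R\ge1$ gives (c).

We bound these events in the universal evolution. Let $\Pi_k$ project onto $\operatorname{Sym}^k$ and let $d_k=\Tr\Pi_k$. Then $d_{k-1}/d_k=k/(d+k-1)$ and $\E(\ket\chi\bra\chi)^{\otimes k}=\Pi_k/d_k$. With the other hidden vectors fixed, the evolution is a channel applied to $(\ket{\psi_j}\bra{\psi_j})^{\otimes k_*}\le\Pi_{k_*}$. Replacing this input by $\Pi_{k_*}$ and averaging the test projector gives the cloning bound $d_{k_*}/d_{k_*+1}\le2k_*/d$ of \cite{Wern1998}. It applies to (b), and to (a) for each $j$. For small $\xi$, the total $2(R+1)k_*/d$ tends to zero.

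The projector of (c) does not depend on the hidden vectors. Since $k_*\le d/2$, its rank is at most $2^K(2d_{k_*})^R(2k_*d_{k_*}/d)^R$. The averaged initial state has operator norm $d_{k_*}^{-2R}$, and a fixed unitary preserves this norm. So (c) has mean probability at most $2^K(4k_*/d)^R\le2^{-7}$, by \eqref{eq:K}. Altogether $\E p\le0.02+o(1)+2^{-7}\le0.1$.

\smallskip\emph{Step 4: all circuits.} Round every angle so that its gate changes by at most $1/(20N)$ in norm. This changes $p$ by at most $0.1$ and leaves $2^{O(K_S)}$ choices per gate. The family of circuits therefore has covering number $2^{O(NK_S)}$.

For each rounded circuit, $p$ is $O(N)$-Lipschitz in the hidden vectors. By Property~3 it exceeds $0.2$ with probability at most $\exp(-\Omega(d/N^2))$. For small $\xi$ we have $N^3K_S=o(d)$. A union bound gives hidden vectors for which $p\le0.3$ for all circuits with at most $N$ gates and $K$ qubits.

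Choose the Pauli strings of Step~2 for these vectors. By \eqref{eq:true}, every such circuit has trace-norm error at least $1.2$. Hence an error of at most $1$ requires
\begin{align}
K_A>K-K_S\ge R\,\big(m-2\xi K_S-O(1)\big)-K_S\ge(1-3\eta)\,Q,
\end{align}
when $\xi$ is small and $R_0,n$ are large. Rescaling $\eta$ gives \eqref{eq:lower}.
\end{proof}

\section{Results}\label{sec4}

We now evaluate the bounds for two classes of dissipators, and then return to the hybrid model of \cite{Flor2026}.

\subsection{Example on unital dynamics}

If every dissipator is unital, then $Q=0$. For the initial state $\ket0$, Theorem~1 gives
\begin{align}\label{eq:unital}
K_A\le K_S+O\big(\log(\Lambda/\varepsilon)\big)
\end{align}
for every Hamiltonian. The leading term cannot be reduced. Depolarizing noise drives the system towards $I/2^{K_S}$, and this state is at trace-norm distance at least $1$ from every state \eqref{eq:ansatz} with $K_A<K_S$.

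Proposition~3 with $g_j=0$ gives the corresponding statement for circuits. The output of any $M$ unital gates of bounded arity, applied to $k$ qubits in $\ket0$, has an approximate purification prepared by $\poly(kM/\varepsilon)$ gates on $2k+O(\log(kM/\varepsilon))$ qubits in total.

Let us compare this with earlier results. The linear-space constructions of \cite{Feff2021,Giri2021} use $2^{O(k)}\poly(M)$ gates. The polynomial construction of \cite{Giri2022} uses $O(k\log M)$ qubits and needs mixtures of unitaries. Unital dynamics are more general. Already on two qubits there are unital semigroups that are not factorizable at short times, so they cannot be realized with any maximally mixed environment \cite{Haag2011}. On the other hand, the earlier constructions are uniform, while ours selects its gates by a probabilistic argument.

\subsection{Example on amplitude damping}

Let $\D(\rho)=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$ with $L=\ket0\bra1$. The difference $S(\sigma)-S(e^{h\D}\sigma)$ is a conditional entropy of the dilated state, so it is concave in $\sigma$. Hence $f$ is concave. It is also invariant under rotations about the $z$ axis, so we may restrict to diagonal states:
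\begin{align}
c(\D)=\max_{0<p<1}\,p\log\frac{1-p}p=\frac{x}{\ln2}\approx0.402,\qquad xe^x=e^{-1}.
\end{align}
Here $x=p/(1-p)$ at the maximum. If all qubits decay at rate $\gamma$, then $Q\approx0.402\,\gamma TK_S$. By Theorems~1 and~2, this is the leading ancilla cost at long times, in the worst case over Hamiltonians and switching schedules.

\subsection{Consequence for the quantum-classical ansatz}

The model of \cite{Flor2026} uses a single circuit for all times, with angles
\begin{align}\label{eq:net}
\theta_j(t)=\theta_{0,j}+t\sum_\alpha\tanh(w_{j\alpha}t+b_{j\alpha}).
\end{align}

\noindent\textbf{Proposition 4.}
\emph{Let $\rho(0)=\ket0\bra0$, and let $H(t)$ be a sum of polynomially many Pauli strings. There is one circuit of $\poly(\Lambda/\varepsilon)$ rotations and CNOT gates, with $K_A\le K_S+(1+\eta)Q+O(\log(\Lambda/\varepsilon))$, and a finite network \eqref{eq:net}, such that $\|\rho(\bm\theta(t))-\rho(t)\|_1\le\varepsilon$ for all $t\in[0,T]$.}

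\begin{proof}[Proof of Proposition 4]
Choose $O(\Lambda/\varepsilon)$ times $0=t_0<t_1<\dots$, ending at $T$, between which $\rho$ varies by at most $\varepsilon/3$. Let $U_j$ be the circuit of Theorem~1 for time $t_j$, with its Hamiltonian gates compiled and total error $\varepsilon/3$. All the $U_j$ use the same ancillas.

Add a selector register of logarithmic size. On it, apply in order the rotations in the planes spanned by $\ket{j-1}$ and $\ket j$. The $j$th angle rises linearly from $0$ to $\pi/2$ on $[t_{j-1},t_j]$ and is constant before and after. Then apply each $U_j$ controlled on $\ket j$. For $t\in[t_{j-1},t_j]$ the marginal is a mixture of the outputs of $U_{j-1}$ and $U_j$, so the error is at most $2\varepsilon/3$.

Each plane rotation is a product of fixed gates and two one-qubit rotations by proportional angles. All functions $(\theta_j(t)-\theta_j(0))/t$ therefore extend continuously to $[0,T]$. It remains to approximate them uniformly by the sums in \eqref{eq:net}. Since $\tanh$ is odd, the closure of these sums is an additive group. For all real $\lambda,b$ it contains
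\begin{align}
\lim_{n\to\infty}n\,[\tanh(t+b+\lambda/n)-\tanh(t+b)]=\lambda\operatorname{sech}^2(t+b).
\end{align}
The translates of $\operatorname{sech}^2$ span a dense subspace of $C[0,T]$, because its Fourier transform has no zeros.
\end{proof}

Theorem~2 holds for all angles, so no classical network can replace the term $Q$ in the black-box setting.

\section{Conclusions}\label{sec5}

We have shown that the ancilla rate of efficient purification is set by one number, computed from the local dissipator alone. Unital noise needs only logarithmically many ancillas beyond the dimensional minimum. Nonunital noise needs, in the worst case, one ancilla for each bit of its cooling budget. The advice of \cite{Flor2026} to keep the register fixed is thus justified for unital dynamics, up to a logarithmic term and provided the number of gates may grow polynomially. For other dissipators it has a sharp limit.

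The results concern which circuits exist, and they do not show that gradient descent finds them. The polynomials in Theorem~1 have large degree, which grows as $\eta\to0$. Theorem~2 uses time-dependent Hamiltonians given as black boxes, so it leaves open savings that exploit a few-body decomposition of $H$. Finally, $Q$ is a worst-case cost. It would be interesting to know whether a register whose size is essentially independent of time suffices for every generator satisfying detailed balance.

\section*{Declarations}

This work is theoretical and uses no data or code.

\begin{thebibliography}{99}

\bibitem{Gori1976} V. Gorini, A. Kossakowski, E.C.G. Sudarshan, Completely positive dynamical semigroups of $N$-level systems. J. Math. Phys. \textbf{17}, 821 (1976).

\bibitem{Lind1976} G. Lindblad, On the generators of quantum dynamical semigroups. Commun. Math. Phys. \textbf{48}, 119 (1976).

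\bibitem{Flor2026} R. Florencio, J. Guerrero, E. Romera, Quantum-classical neural networks for solving Lindblad master equations. arXiv:2610.22691 (2026).

\bibitem{Klie2011} M. Kliesch, T. Barthel, C. Gogolin, M. Kastoryano, J. Eisert, Dissipative quantum Church--Turing theorem. Phys. Rev. Lett. \textbf{107}, 120501 (2011).

\bibitem{Clev2017} R. Cleve, C. Wang, Efficient quantum algorithms for simulating Lindblad evolution. ICALP 2017; arXiv:1612.09512.

\bibitem{Triv2026} R. Trivedi, X. Yu, D. Malz, Near-optimal quantum simulation of lattice Lindbladian dynamics. arXiv:2609.36203 (2026).

\bibitem{Shen2026} Z. Shen, Y. Wu, X. Yuan, Y. Zhang, Shallow quantum circuits for geometrically local Lindblad dynamics. arXiv:2610.05362 (2026).

\bibitem{Giri2022} U. Girish, R. Raz, Eliminating intermediate measurements using pseudorandom generators. ITCS 2022; arXiv:2106.11877.

\bibitem{Zhan2024} M. Zhandry, The space-time cost of purifying quantum computations. ITCS 2024; arXiv:2401.07974.

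\bibitem{Feff2021} B. Fefferman, Z. Remscrim, Eliminating intermediate measurements in space-bounded quantum computation. STOC 2021.

\bibitem{Giri2021} U. Girish, R. Raz, W. Zhan, Quantum logspace algorithm for powering matrices with bounded norm. ICALP 2021.

\bibitem{Fais2019} P. Faist, M. Berta, F. Brand\~ao, Thermodynamic capacity of quantum processes. Phys. Rev. Lett. \textbf{122}, 200601 (2019).

\bibitem{Nava2015} M. Navascu\'es, L.P. Garc\'ia-Pintos, Nonthermal quantum channels as a thermodynamical resource. Phys. Rev. Lett. \textbf{115}, 010405 (2015).

\bibitem{Doug2026} S. Douglas, Bath dimension and initial entropy for closed repeated use of a quantum channel. arXiv:2609.18267 (2026).

\bibitem{Abey2009} A. Abeyesinghe, I. Devetak, P. Hayden, A. Winter, The mother of all protocols: restructuring quantum information's family tree. Proc. R. Soc. A \textbf{465}, 2537 (2009).

\bibitem{Lanc2024} C. Lancien, A. Winter, Approximating quantum channels by completely positive maps with small Kraus rank. arXiv:1711.00697.

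\bibitem{Koto2026} M. Kotowski, M. Kotowski, Randomized simulation of quantum channels using small ancilla. arXiv:2606.08784 (2026).

\bibitem{Harr2009} A.W. Harrow, A. Hassidim, S. Lloyd, Quantum algorithm for linear systems of equations. Phys. Rev. Lett. \textbf{103}, 150502 (2009).

\bibitem{Gily2019} A. Gily\'en, Y. Su, G.H. Low, N. Wiebe, Quantum singular value transformation and beyond. STOC 2019; arXiv:1806.01838.

\bibitem{Trop2012} J.A. Tropp, User-friendly tail bounds for sums of random matrices. Found. Comput. Math. \textbf{12}, 389 (2012).

\bibitem{Meck2013} E. Meckes, M. Meckes, Spectral measures of powers of random matrices. Electron. Commun. Probab. \textbf{18}, no.~78 (2013).

\bibitem{Dank2009} C. Dankert, R. Cleve, J. Emerson, E. Livine, Exact and approximate unitary 2-designs and their application to fidelity estimation. Phys. Rev. A \textbf{80}, 012304 (2009).

\bibitem{Buch1999} A. Buchholz, Norm of convolution by operator-valued functions on free groups. Proc. Amer. Math. Soc. \textbf{127}, 1671 (1999).

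\bibitem{Schu1999} L.J. Schulman, U.V. Vazirani, Molecular scale heat engines and scalable quantum computation. STOC 1999.

\bibitem{BenO2013} M. Ben-Or, D. Gottesman, A. Hassidim, Quantum refrigerator. arXiv:1301.1995 (2013).

\bibitem{Wern1998} R.F. Werner, Optimal cloning of pure states. Phys. Rev. A \textbf{58}, 1827 (1998).

\bibitem{Haag2011} U. Haagerup, M. Musat, Factorization and dilation problems for completely positive maps on von Neumann algebras. Commun. Math. Phys. \textbf{303}, 555 (2011).

\end{thebibliography}

\end{document}
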